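# The Price of Time Invariance in Locally Monotonic Filtering

Claude

*Autonomous unpublished manuscript*

***Abstract*—Locally monotonic regression of degree α is regarded as the optimal counterpart of iterated median filtering. Unlike the median, it is not a sliding-window filter. This paper asks how close such a filter can come to it. Error is measured by the sum of pth powers, for any fixed p ∈ [1, ∞), and filters are deterministic, time invariant, and required to produce a locally monotonic output. It is shown that for window radius W ≥ 100α, the best worst-case ratio of filter error to regression error is Θ(√α + α²/W). Hence no window, however long, brings the ratio below order √α. This order is attained on all real-valued inputs by an explicit filter of radius O(α^{3/2}), whereas median, stack, and other order-preserving filters have ratio Ω(α). If the output only needs degree β, where 3 ≤ β ≤ α, the best ratio over all window sizes is Θ(√(α/(α−β+1))).**

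***Index Terms*—Approximation ratio, locally monotonic, median filter, monotone regression, nonlinear filtering, threshold decomposition, time invariance.**

## I. INTRODUCTION

A signal $x:\mathbb Z\to\mathbb R$ is *locally monotonic of degree* $\alpha\ge3$ if every $\alpha$ consecutive samples form a monotone sequence. Let $\Lambda_\alpha$ be the set of these signals. Given an input $y$, locally monotonic regression [1]–[3] is the problem

$$\text{minimize: } d(y-x)=\sum_n|y(n)-x(n)|^p\qquad\text{subject to: } x\in\Lambda_\alpha .$$

Here $p\in[1,\infty)$ is fixed. The choice $p=1$ gives least absolute error (LAE) regression, and $p=2$ gives least squares (LS) regression. We denote the infimum by $E(y)$.

Sidiropoulos and Bro [3] motivate this problem by contrasting it with iterated median filtering, which yields a locally monotonic approximation of no particular quality. The median does have one feature that regression gives up: it applies the same finite-window rule at every instant. Is the median merely a poor rule of this kind, or must every such rule fit badly?

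*Definition 1:* A *filter of degree $\beta$ and radius $W$* is a map of the form

$$F(y)(n)=f\big(y(n-W),\dots,y(n+W)\big)$$

such that $F(y)\in\Lambda_\beta$ for every $y$. The function $f$ is arbitrary. The *ratio* $\rho(F)$ of any map $F$ is the least $\rho$ such that $d(y-F(y))\le\rho E(y)$ whenever $E(y)<\infty$. It is infinite if there is no such $\rho$.

We write $A\lesssim B$ if $A\le cB$ for a constant $c$ depending only on $p$, and $A\asymp B$ if also $B\lesssim A$. The main results are the following.

*Theorem 1:* Let $\alpha\ge3$ and $W\ge100\alpha$. Over filters of degree $\alpha$ and radius $W$,

$$\inf_F\rho(F)\asymp\sqrt\alpha+\frac{\alpha^2}{W}.$$

*Theorem 2:* Let $3\le\beta\le\alpha$. Over filters of degree $\beta$ and any finite radius, still compared with regression of degree $\alpha$,

$$\inf_F\rho(F)\asymp\sqrt{\frac{\alpha}{\alpha-\beta+1}}.$$

The classical filters lose a factor of order at least $\alpha$ (Proposition 1). Theorem 1 improves this to $\sqrt\alpha$ and shows that no further improvement in order is possible. In terms of Euclidean norms, the optimal loss has order $\alpha^{1/4}$. The obstruction is time invariance itself, since a finite-window scheme with access to a clock has bounded ratio (Remark 1).

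The lower bounds use only binary inputs of finite support. The upper bounds also apply to a finite record $y\in\mathbb R^N$, at the samples whose windows lie inside the record. To see this, extend both $y$ and its regression by the end values of the regression.

### A. Organization

Section II shows that a median prefilter gives a constant ratio at a reduced degree. Section III reviews earlier work and proves the lower bounds. Section IV constructs a filter that restores the full degree, by means of a monotone regression on the *positions* of peaks and valleys. Section V bounds its error and completes the proofs of the theorems. Section VI concludes.

Throughout, intervals of samples or indices consist of integers, and

$$M=\alpha-1,\qquad M'=\beta-1,\qquad \Delta=\alpha-\beta+1,\qquad m=\lceil 3M/4\rceil .$$

## II. A STABILITY RESULT FOR MEDIAN PREFILTERING

The *opening* and *closing* of width $k\ge2$ are

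$$O_kx(n)=\max_{J\ni n}\min_{i\in J}x(i),\qquad C_kx(n)=\min_{J\ni n}\max_{i\in J}x(i),$$

where $J$ ranges over intervals of $k$ samples. Put $T_k=C_kO_k$, which has radius $2(k-1)$. These operators and the running median preserve pointwise order and commute with thresholding.

We identify a set with its indicator signal. A *run* is a maximal interval on which a signal is constant. A finite run is a *peak* if both adjacent samples are lower, and a *valley* if both are higher. The following facts are standard [4]–[7].

*Lemma 1:* The following are equivalent:

1. $x\in\Lambda_{k+1}$;
2. for every $t$, all runs of the binary signal $\{x>t\}$ have length at least $k$;
3. $O_kx=C_kx=x$.

Moreover, $T_k$ maps every signal into $\Lambda_{k+1}$. On a binary signal, it changes no sample belonging to a run of length at least $k$.

*Proof:* A segment fails to be monotone exactly when it contains three samples of which the middle one is strictly above, or strictly below, both others. This happens exactly when some threshold signal has a run strictly inside the segment. Thus 1 and 2 are equivalent. On binary signals, $O_k$ erases the runs of ones shorter than $k$. Likewise, $C_k$ fills the runs of zeros shorter than $k$, which can only merge runs of ones. The remaining claims follow by thresholding. ∎

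Let $G$ be the running median of radius $r=\lfloor M/8\rfloor$, followed by $T_m$. This is a filter of degree $m+1$ and radius less than $3M$.

*Lemma 2:* For every $y$ and every $x\in\Lambda_\alpha$,

$$d(G(y)-x)\le56\,d(y-x).$$

Consequently, $z=G(y)$ satisfies $E(z)\lesssim E(y)$ and $d(y-z)\lesssim E(y)$.

*Proof:* We first show that for binary $A$ and binary $B\in\Lambda_\alpha$,

$$|G(A)\triangle B|\le56\,|A\triangle B|.\tag{1}$$

Partition $\mathbb Z$ into blocks of length $M$. Fix a block, and let $e$ count the disagreements between $A$ and $B$ within distance $3M$ of it. Each disagreement is counted by seven blocks, so it suffices to show that $G(A)$ and $B$ differ at no more than $8e$ samples of the block. This is immediate if $e>r$, since then $8e>M$.

Let $e\le r$. By locality, we may assume that $A$ and $B$ have no other disagreements. Remove $e$ samples from each finite end of a run of $B$. The median window of any remaining sample contains at least $r+e+1$ samples of that run, so the median of $A$ agrees with $B$ there. The remaining part has length at least $M-2r\ge m$, so $T_m$ preserves it. The block meets at most two runs of $B$ and therefore contains at most $4e$ errors. This proves (1).

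Apply (1) to $A\cup B$ and to $A\cap B$. Since $G$ preserves order,

$$|G(A)\setminus B|\le56|A\setminus B|,\qquad |B\setminus G(A)|\le56|B\setminus A|.$$

In the first inequality take $A=\{y>t+\tau\}$ and $B=\{x>t\}$, with $\tau\ge0$, and integrate over $t$. This gives

$$\sum_n\big(z(n)-x(n)-\tau\big)_+\le56\sum_n\big(y(n)-x(n)-\tau\big)_+ .$$

The second inequality gives the same bound with $x-z$ and $x-y$ in place of $z-x$ and $y-x$. For $p=1$, set $\tau=0$ and add. For $p>1$, use $u_+^p=p(p-1)\int_0^\infty(u-\tau)_+\tau^{p-2}\,d\tau$. ∎

## III. LIMITS OF TIME-INVARIANT FILTERING

### A. Background and Previous Approaches

Local monotonicity arose in the study of the roots of the median filter [4], [5]. The work closest to the present question is the following.

- Restrepo and Bovik [1] introduced the regression problem. Dynamic programming solves it over a finite alphabet [2] and, for LAE, over the reals [3]. These algorithms operate on the whole record.
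- Rohwer's theory of LULU smoothers [7] treats operators such as $T_M$ as near-best locally monotonic approximations, through Lebesgue-type inequalities. That argument gives $\rho\lesssim\alpha$, which is the best earlier guarantee for a time-invariant filter that we know of. Anguelov [8] bounds the error of these operators by a modulus of nonmonotonicity.
- The principle that identical local rules cannot break a symmetry goes back to Angluin [9], and Proposition 2 uses it. Boudier *et al.* [10] classify distributed approximation on directed cycles for problems with finite label sets. Saks and Seshadhri [11] study the error ratio of randomized local reconstruction of monotone functions.
- Gray, Neuhoff, and Ornstein [12] showed that sliding-block source codes match block codes on a given aperiodic ergodic source. Here one filter must serve every input, and the outcome is different.

### B. Order-Preserving Filters

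*Proposition 1:* Every order-preserving map $F$ into $\Lambda_\beta$ has $\rho(F)\ge(\beta-2)/\Delta$. For $\beta=\alpha$ this bound is $\alpha-2$, and $T_M$ attains its order.

*Proof:* If $\rho(F)$ is finite, then $F$ fixes every member of $\Lambda_\alpha$. Let $y$ be a unit pulse of width $M'-1$. It is the minimum of two pulses of width $M$, so $0\le F(y)\le y$. Lemma 1 forces $F(y)=0$. The error is $M'-1$, whereas widening the pulse shows that $E(y)\le\Delta$.

For $x\in\Lambda_\alpha$ we have $T_Mx=x$. Since $T_M$ is built from minima and maxima,

$$|T_My(n)-x(n)|\le\max_{|i-n|\le2M-2}|y(i)-x(i)|.\tag{2}$$

Summing $p$th powers gives $\rho(T_M)\lesssim M$. ∎

The median of length $2\alpha-3$ erases the pulse of width $\alpha-2$ in one pass. The bound $\alpha-2$ therefore applies to all its iterates as well.

### C. A Bound for Every Window

*Proposition 2:* Every filter $F$ of degree $\beta$, whatever its radius, has $\rho(F)\gtrsim\sqrt{\alpha/\Delta}$.

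*Proof:* Put $D=2\Delta-1$ and $q=2M'-1=2M-D$.

Suppose first that $D>M$, so that $\alpha/\Delta<2$. A unit impulse has $E(y)\le1$. The output is monotone on the three samples centered at the impulse, so its error is at least $2^{1-p}$. This settles that case.

Now let $D\le M$. Consider the wave of period $q$ consisting of $M'$ ones followed by $M'-1$ zeros. Its image under $F$ also has period $q$. A nonconstant periodic member of $\Lambda_\beta$ has period at least $2M'$, by Lemma 1. The output is therefore constant, with error at least $2^{1-p}(M'-1)$ per period.

Regression can do better by drifting out of phase. Put $\ell=\lfloor\sqrt{M/D}\rfloor$ and divide the wave into groups of $\ell+1$ periods. In each group, for $0\le i<\ell$, move pulse $i$ to the right by $iD$ and extend it rightward to width $M$. Delete the last pulse. The retained pulses of a group are separated by exactly $M$ zeros. The final gap has length $M+q-\ell D\ge M$, because $\ell D\le M\le q$. The new signal is thus in $\Lambda_\alpha$, and its error per group is at most

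$$\sum_{i<\ell}(2i+1)D+M'=\ell^2D+M'\le2M .$$

Truncate both signals to finitely many groups, with zeros outside. Within the retained groups, truncation affects the filter output only within $W$ samples of the ends. Letting the number of groups grow gives

$$\rho(F)\ge2^{-p}\,\frac{(M'-1)(\ell+1)}{M}\ge2^{-p-2}\sqrt{M/D},$$

since $M'-1=(q-1)/2\ge M/4$. ∎

### D. A Bound for Short Windows

*Proposition 3:* Every filter of degree $\alpha$ and radius $W\ge M$ has $\rho(F)\gtrsim\alpha^2/W$.

*Proof:* Assume $\rho(F)<\infty$, and let $k=\lceil W/M\rceil$. A *train* consists of $k$ unit pulses of width $M$, separated by gaps of width $M$. A train on a zero background lies in $\Lambda_\alpha$, so $F$ fixes it.

Let $y$ consist of two trains separated by $M-1$ zeros. Shifting one train outward by a sample shows that $E(y)\le2k$. The two trains span an interval of length $(4k-1)M-1$. A window centered outside this interval sees at most one train, so the output there is zero.

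By Lemma 1, the set $\{F(y)>1/2\}$ therefore has fewer than $2k$ components. It must miss one of the $2k$ pulses entirely or cover one of the gaps between them. The error is at least $2^{-p}(M-1)$, and $k\le2W/M$. ∎

*Remark 1:* A clock removes the obstruction of Proposition 2. Fix consecutive blocks $Q_b$ of $8M^2$ samples, and let $x^b$ be a regression of $y$ on $Q_b\cup Q_{b+1}$. The errors of these regressions sum to at most $2E(y)$.

Divide $Q_b$ into $M$ pieces of length $8M$. Choose the piece on which $\max|x^{b-1}-x^b|$ is least, call this value $\delta_b$, and switch from $x^{b-1}$ to $x^b$ at the midpoint of that piece. Apply $T_M$ to the spliced signal. By (2), this changes at most $4M$ samples at each switch, each by at most $2\delta_b$. Since $M\delta_b^p\le\sum_{Q_b}|x^{b-1}-x^b|^p$, this periodically time-varying scheme has $\rho\lesssim1$.

## IV. A FILTER BASED ON MONOTONE REGRESSION OF POSITIONS

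This section and the next prove the following.

*Proposition 4:* For $3\le\beta\le\alpha$ and every integer $K\ge1$, there is a filter of degree $\beta$ and radius $100KM$ with

$$\rho(F)\lesssim K+\frac{M}{K\Delta}.$$

If $M'\le m$, then $G$ suffices, by Lemma 2. From now on assume $M'>m$, and put $z=G(y)$.

The peaks and valleys of $z$ have length at least $m$, and they must be widened. Widening one may push its neighbor, which pushes the next, and so on. A window cannot follow this process indefinitely, so the filter must occasionally flatten a peak against a valley. The difficulty is to do so rarely, and where it is cheap, without a clock.

### A. Seats and Their Costs

An *extremum* is a peak or valley of $z$ of length less than $3M$. Number the extrema consecutively from left to right. Extremum $j$ occupies $P_j=[a_j,b_j]$ at level $v_j$.

Put $g=M-m=\lfloor M/4\rfloor$. The *core* of $j$ is $[a_j+g,b_j-g]$, which has at least $M-3g\ge M/4$ samples. A *seat* for $j$ is an interval of $M$ samples that meets the core. Every seat lies in

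$$R_j=[a_j-m+1,\;b_j+m-1].$$

Since $z\in\Lambda_{m+1}$, the signal $z$ moves monotonically away from $v_j$ on each side of $P_j$ within $R_j$.

The seat that starts at sample $s$ has *offset* $\xi=s-jM$. An integer is *admissible* for $j$ if it is the offset of a seat for $j$. The admissible offsets form an interval. Seat $j$ ends before seat $j+1$ begins exactly when $\xi_j\le\xi_{j+1}$. This change of variables is familiar from scheduling [13].

The cost of the seat $J$ with offset $\xi$ is

$$f_j(\xi)=\sum_{n\in J}|z(n)-v_j|^p .$$

If $\theta$ and $\theta+1$ are both admissible for $j$, define

$$L_j(\theta)=|z(\theta+jM)-v_j|^p,\qquad H_j(\theta)=|z(\theta+(j+1)M)-v_j|^p .$$

For all other integers $\theta$, set both to zero. Finally, let $f_j^\theta(\xi)$ equal $L_j(\theta)$ if $\xi\le\theta$, and $H_j(\theta)$ if $\xi>\theta$.

*Lemma 3:* On the admissible offsets, $f_j$ is convex, with increments

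$$f_j(\theta+1)-f_j(\theta)=H_j(\theta)-L_j(\theta).$$

Furthermore, $\sum_\theta f_j^\theta(\xi)\le f_j(\xi)$.

*Proof:* Moving a seat one step to the right adds one sample and removes another, which gives the increments. The sample used by $L_j$ lies in $R_j$, at or before $b_j$. The sample used by $H_j$ lies in $R_j$, at or after $a_j$. Hence $L_j$ is nonincreasing and $H_j$ is nondecreasing over the range in question, and $f_j$ is convex.

Let $J$ be the seat with offset $\xi$, and recall that it meets $P_j$. The nonzero terms of the sum with $\theta\ge\xi$ come from distinct samples of $J$ to the left of $P_j$. Those with $\theta<\xi$ come from distinct samples of $J$ to the right of $P_j$. ∎

### B. Edges and Chains

Join a peak $i$ and a valley $j$ by an *edge* if $R_i\cap R_j\ne\emptyset$. Fewer than $2m$ samples then lie between $P_i$ and $P_j$. Peaks and valleys alternate and have length at least $m$, so none lies in between. Thus an edge joins consecutive extrema.

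The edge between $j$ and $j+1$, if present, is called edge $j$. It satisfies $a_{j+1}-a_j<5M$, and its *weight* is

$$w_j=|v_j-v_{j+1}|^p .$$

For a finite interval $I$, let

$$E_I=\min_{x\in\Lambda_\alpha}\sum_{n\in I}|z(n)-x(n)|^p .$$

The minimum is attained, because the restrictions of $\Lambda_\alpha$ to $I$ form a closed set. Put $I_j=[a_j-40KM,\;a_j+40KM]$ and $e_j=E_{I_j}$.

Since $a_{j+1}-a_j\ge m$, the indices $j$ for which $I_j$ contains a given sample form a set of $O(K)$ consecutive integers. Call each set $\{iK,\dots,iK+K-1\}$ a *group* of indices. Restricting any $x\in\Lambda_\alpha$ to the intervals $I_j$ gives

$$\sum_je_j\lesssim K\,E(z),\qquad \sum_{j\in S}e_j\lesssim E(z),\tag{3}$$

where $S$ is any set containing at most one index from each group.

Edge $j$ is *strong* if $Mw_j>2^{p+1}e_j$, and *weak* otherwise. A *chain* is a maximal sequence of consecutive extrema joined by strong edges. It may be a single extremum, or it may be infinite.

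*Lemma 4:* Let $V$ consist of at most $6K+1$ consecutive members of a chain. There are admissible nondecreasing offsets $(\zeta_i)_{i\in V}$ such that

$$\sum_{i\in V}f_i(\zeta_i)\lesssim\min_{j\in V}e_j .$$

*Proof:* Let $I$ be the smallest interval containing all $R_i$, $i\in V$. For each $j\in V$, it lies within $30KM+4M$ samples of $a_j$, so $E_I\le e_j$. Let $x\in\Lambda_\alpha$ attain $E_I$.

Choose $n_i$ in the core of $i$ to minimize $\epsilon_i=|x(n_i)-v_i|$. The cores are disjoint and have at least $M/4$ samples, so

$$M\sum_{i\in V}\epsilon_i^p\le4E_I .$$

Suppose $i$ is a peak. Since $O_Mx=x$, there is an interval $J_i\ni n_i$ of length $M$ on which $x\ge x(n_i)\ge v_i-\epsilon_i$. This interval is a seat. On it we have $z\le v_i$, and hence

$$|z-v_i|\le\epsilon_i+|x-z|.\tag{4}$$

If $i$ is a valley, then $C_Mx=x$ gives a seat $J_i\ni n_i$ on which $x\le v_i+\epsilon_i$, and (4) holds again.

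If $i,i+1\in V$, then edge $i$ is strong, so

$$(\epsilon_i+\epsilon_{i+1})^p\le2^{p+1}E_I/M<w_i .$$

The ranges of $x$ on $J_i$ and $J_{i+1}$ are therefore disjoint, and so are these two seats. Because $n_i<n_{i+1}$, they occur in the correct order. Thus the offsets are nondecreasing and all the seats are disjoint. By (4), their total cost is at most $2^{p-1}(4E_I+E_I)$. ∎

### C. The Filter

After computing $z$ and its chains, apply Steps 1–3 to each chain separately.

*Step 1 (local monotone regression):* Let $V_j$ consist of the members $i$ of the chain with $|i-j|\le2K$. Let $\xi^j=(\xi^j_i)_{i\in V_j}$ be the lexicographically least solution of

$$\text{minimize: }\sum_{i\in V_j}f_i(\xi_i)\qquad\text{subject to: }\xi\text{ is admissible and nondecreasing.}$$

This problem is feasible by Lemma 4. Retain the central value $\eta_j=\xi^j_j$.

*Step 2 (closing):* With $\eta=-\infty$ outside the chain, put

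$$\bar\eta_j=\min_{Q\ni j}\max_{i\in Q}\eta_i,$$

where $Q$ ranges over intervals of $K$ indices.

*Step 3 (holding until a light edge):* If $j+K$ belongs to the chain, let $\pi(j)$ be the leftmost minimizer of $w_i$ over $j\le i<j+K$. Otherwise let $\pi(j)$ be the last index of the chain. Then $\pi$ is nondecreasing, and $j\le\pi(j)<j+K$. The final offsets are

$$\xi^*_k=\max\{\bar\eta_j:\ j\le k\le\pi(j)\}.$$

Lemma 5 will show that they are admissible.

*Step 4 (synthesis):* Let $J'_j$ consist of the first $M'$ samples of the seat with offset $\xi^*_j$. Since $M-M'\le g$, this *trimmed seat* still meets $P_j$. Starting from $z$, replace the signal on $J'_j$ by its maximum with $v_j$, for every peak $j$. Then replace it on $J'_j$ by its minimum with $v_j$, for every valley $j$. Call the result $u$, and output

$$F(y)=T_{M'}u .$$

The output belongs to $\Lambda_\beta$ by Lemma 1. Shifting time, or changing the origin of the numbering, adds one constant to all offsets. Every step commutes with this change, so $F$ is time invariant.

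The output at $n$ involves only the seats of extrema that start within $6M$ of $n$. Each such seat is determined by the part of its chain within $4K$ indices, and hence within $20KM$ samples. Identifying this part and testing its edges requires $z$ for at most $40KM+5M$ further samples. Including $G$, the radius is less than $100KM$.

For LAE, the numbers $e_j$ can be computed by the dynamic program of [3]. Step 1 is a finite dynamic program with $O(M)$ states per stage.

## V. ERROR ANALYSIS

### A. Cost of the Seats

*Lemma 5:* Each $\xi^*_k$ is admissible, and $\sum_kf_k(\xi^*_k)\lesssim K\,E(z)$.

*Proof:* Steps 2 and 3 give $\eta_k\le\xi^*_k\le\eta_j$ for some $j$ in the chain with $k-2K<j\le k$. Since $\xi^j$ is nondecreasing,

$$\xi^k_k\le\xi^*_k\le\xi^j_k .$$

Both ends are admissible for $k$, so $\xi_k^*$ is too. The index $k$ belongs to both $V_k$ and $V_j$, so Lemma 4 bounds the total costs of $\xi^k$ and $\xi^j$ by a constant times $e_k$. Convexity gives $f_k(\xi_k^*)\lesssim e_k$. Now apply (3). ∎

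### B. Overlap of the Seats

We need the threshold property of convex monotone regression (see, e.g., [14]) in the following form.

*Lemma 6:* For every admissible nondecreasing $\zeta$ on $V_j$ and every integer $\theta$,

$$\sum_{i\in V_j}f_i^\theta(\xi^j_i)\le\sum_{i\in V_j}f_i^\theta(\zeta_i).$$

*Proof:* Write $\xi=\xi^j$. The sets $\{\xi>\theta\}$ and $\{\zeta>\theta\}$ are suffixes of $V_j$, so one contains the other.

Suppose the first is the larger, and let $S=\{i:\zeta_i\le\theta<\xi_i\}$. Lowering $\xi$ by one on $S$ keeps it admissible and nondecreasing. Optimality and Lemma 3 give

$$0\ge\sum_{i\in S}\big[f_i(\xi_i)-f_i(\xi_i-1)\big]\ge\sum_{i\in S}\big[H_i(\theta)-L_i(\theta)\big],$$

which is the claim. In the other case, raise $\xi$ by one on $S=\{i:\xi_i\le\theta<\zeta_i\}$. The same reasoning gives $\sum_{i\in S}[H_i(\theta)-L_i(\theta)]\ge0$, as required. ∎

The next lemma is the main step. It shows that each unit of overlap at a strong edge is paid for by $K$ edges of at least the same weight.

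*Lemma 7:*

$$\sum_{k\text{ strong}}w_k\,(\xi^*_k-\xi^*_{k+1})_+\lesssim\frac{E(z)}K .$$

*Proof:* The left side is the sum of $w_k$ over all pairs $(k,\theta)$ in which edge $k$ is strong and $\theta$ is an integer with $\xi^*_{k+1}\le\theta<\xi^*_k$. Fix such a pair.

Some $j_0$ satisfies $j_0\le k\le\pi(j_0)$ and $\bar\eta_{j_0}>\theta$. Let $j\le k$ be the largest index with $\bar\eta_j>\theta$. Then $\pi(j)\ge\pi(j_0)\ge k$, while $\pi(j)>k$ would force $\xi^*_{k+1}>\theta$. Hence $\pi(j)=k$. As $k$ is not the last index of the chain, $j+K$ belongs to the chain.

We also have $\bar\eta_{j+1}\le\theta$. This follows from the choice of $j$ if $j<k$, and from $\bar\eta_{k+1}\le\xi^*_{k+1}$ if $j=k$. So $\eta\le\theta$ on some interval of $K$ indices containing $j+1$, but on no such interval containing $j$. It follows that

$$\eta_j>\theta\ge\eta_{j+1},\dots,\eta_{j+K}.\tag{5}$$

Call $(j,\theta)$ a *descent* if $j,\dots,j+K$ lie in one chain and satisfy (5). The map $(k,\theta)\mapsto(j,\theta)$ is injective, because $k=\pi(j)$. It therefore suffices to bound the sum of $w_{\pi(j)}$ over all descents.

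At a descent, two local regressions disagree over $K+1$ consecutive extrema. Indeed, their monotonicity gives

$$\xi^{j+K}_i\le\theta<\xi^j_i\qquad(j\le i\le j+K).$$

In particular, $\theta$ and $\theta+1$ are admissible for all these $i$. For $j\le i<j+K$, the quantities $H_i(\theta)$ and $L_{i+1}(\theta)$ compare the *same sample* $z(\theta+(i+1)M)$ with $v_i$ and $v_{i+1}$. Consequently,

$$w_i\le2^{p-1}\big(H_i(\theta)+L_{i+1}(\theta)\big)=2^{p-1}\big(f_i^\theta(\xi_i^j)+f_{i+1}^\theta(\xi_{i+1}^{j+K})\big).$$

Edge $\pi(j)$ is the lightest of these $K$ edges, so

$$Kw_{\pi(j)}\le2^{p-1}\Big(\sum_{i\in V_j}f_i^\theta(\xi^j_i)+\sum_{i\in V_{j+K}}f_i^\theta(\xi^{j+K}_i)\Big).\tag{6}$$

Now consider all descents whose index $j$ lies in one group, and let $l$ be the least such index. All these indices belong to the chain of $l$, since that chain contains $l,\dots,l+K$. Let $V$ be the part of the chain in $[l-2K,l+4K]$. It contains every set $V_j$ and $V_{j+K}$ involved. Take $\zeta$ on $V$ from Lemma 4. By (6) and Lemma 6, each of these descents satisfies

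$$Kw_{\pi(j)}\le2^p\sum_{i\in V}f_i^\theta(\zeta_i).$$

By (5), each value of $\theta$ occurs in at most one descent of the group. Summing over the group and using Lemma 3 gives

$$K\sum w_{\pi(j)}\le2^p\sum_{i\in V}f_i(\zeta_i)\lesssim e_l .$$

Finally, sum over the groups and apply the second bound in (3). ∎

### C. Cost of the Synthesis

Say that edge $j$ *clashes* if $J'_j\cap J'_{j+1}\ne\emptyset$. A clash implies $\xi^*_j-\xi^*_{j+1}\ge\Delta$.

*Lemma 8:*

$$d(F(y)-z)\lesssim\sum_jf_j(\xi_j^*)+M\sum_{j\text{ clashes}}w_j .$$

*Proof:* Each $u(n)$ equals $z(n)$, or equals $v_j$ for some $j$ with $n\in J'_j$. Hence $d(u-z)\le\sum_jf_j(\xi^*_j)$. We will show that

$$|F(y)(n)-u(n)|\le\sum_{\substack{j\text{ clashes}\\|a_j-n|\le9M}}|v_j-v_{j+1}|.\tag{7}$$

This sum has $O(1)$ terms, and each edge occurs for $O(M)$ values of $n$. The lemma then follows by summing $p$th powers.

Fix $n$. Take a level $t$ outside the closed range between $v_j$ and $v_{j+1}$ for every edge $j$ in (7). Call a peak *active* if its level exceeds $t$, and a valley *active* if its level is at most $t$. In this proof, "seat" means trimmed seat. The set $U=\{u>t\}$ is obtained from $\{z>t\}$ by adding the active peak seats and then removing the active valley seats.

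By the choice of $t$, if $j$ is active and $|a_j-n|\le4M$, then $J'_j$ meets no active seat of the opposite type. We claim that $n$ lies in a run of $U$ of length at least $M'$.

Suppose $n\in U$. If $n$ lies in an active peak seat, then that whole seat lies in $U$, and the claim holds. Otherwise, $n$ lies in a component $Y$ of $\{z>t\}$. An active valley seat contains a sample outside $Y$, so it can remove only an initial or final part of $Y$, of fewer than $M$ samples. What remains of $Y$ is therefore an interval $Y'\subset U$ containing $n$.

If $|Y|\ge3M$, then $|Y'|\ge M$. If $|Y|<3M$, then $Y$ contains an active peak $j$. Its seat meets $Y$ and avoids all active valley seats. Thus $Y'\cup J'_j$ is an interval in $U$ of length at least $M'$. The case $n\notin U$ is the same with peaks and valleys interchanged. This proves the claim.

By Lemma 1, $F(y)(n)>t$ if and only if $u(n)>t$. The excluded levels have measure at most the right side of (7), which proves (7). ∎

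### D. Proofs of the Main Results

*Proof of Proposition 4:* By the definition of a weak edge and (3),

$$M\sum_{j\text{ weak}}w_j\lesssim K\,E(z).$$

By Lemma 7, the strong edges that clash have total weight $\lesssim E(z)/(K\Delta)$. Lemmas 5 and 8 now give

$$d(F(y)-z)\lesssim\Big(K+\frac M{K\Delta}\Big)E(z).$$

Lemma 2 converts this into the stated bound on $d(y-F(y))$. ∎

*Proof of Theorem 1:* The lower bound follows from Propositions 2 and 3, with $\Delta=1$. For the upper bound, apply Proposition 4 with

$$K=\min\{\lceil\sqrt M\rceil,\ \lfloor W/(100M)\rfloor\}\ge1 .$$

Then $100KM\le W$ and $K+M/K\lesssim\sqrt M+M^2/W$. ∎

*Proof of Theorem 2:* Combine Proposition 2 with Proposition 4 for $K=\lceil\sqrt{M/\Delta}\,\rceil$. ∎

## VI. CONCLUSION

The worst-case gap between order-preserving filters and locally monotonic regression has order $\alpha$, and it splits into two factors of order $\sqrt\alpha$. The first can be removed by a better sliding-window rule, for which a radius of order $\alpha^{3/2}$ is necessary and sufficient. The second is forced by time invariance. Giving up a fraction $\varepsilon\ge1/\alpha$ of the degree reduces it to order $\varepsilon^{-1/2}$.

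These are worst-case orders of growth. The constants have not been optimized, and no claim is made about performance at small $\alpha$. Open questions include the leading constant in Theorem 2, the shortest window that attains its order when $\beta<\alpha$, and the corresponding results for real-valued runlength constrained regression.
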